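# Contract Decomposition for Dynamical Control Systems: Approximately Optimal Synthesis of Convex Contracts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contract theory allows the components of a large control system to be designed separately, once the specification has been split into component-level contracts. A proposed splitting can be verified by linear programming. Methods for finding one usually search within a template, so their failure is inconclusive. In this paper, we show that the search for convex contracts can be made complete up to any precision $\epsilon>0$.

We consider discrete-time networks without algebraic loops which start from rest, have bounded signals, and use links with positive tolerances. The specification has finite depth, piecewise-linear guarantees, and linear assumptions that hold strictly at rest. Component-level contracts must be receptive, meaning that they offer an admissible output as long as their assumptions hold. We prove that if the specification decomposes into time-invariant convex contracts of any shape and memory, then its $\epsilon$-relaxation decomposes into linear time-invariant contracts from an explicit finite catalogue. The catalogue depends neither on the size nor on the topology of the network. Under an extendability assumption, time-varying convex contracts reduce similarly to eventually periodic ones. The optimal margin is therefore computable in both classes.

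For fixed precision and bounded local data, time-invariant synthesis takes linear time at bounded treewidth, with a very large constant, and is NP-hard in general. Lastly, if component-level contracts may contain disjunctions, approximate decomposition is undecidable on a tree of four components.

**Keywords:** Formal methods, contracts, linear programming, distributed synthesis, decidability, treewidth

## 1 Introduction

A modular design begins with a specification on the integrated system and assigns a contract to each component. All later work depends on this step. If no suitable contracts are found, the designer needs to know whether to try richer contracts or to change the specification. The question is hard because no bound is given on the number of inequalities in a contract, or on how far into the past they look. In this paper, we prove such bounds for convex contracts, up to a prescribed precision. We use them to compute approximately optimal decompositions by linear programming (LP), and we show that no such algorithm exists without convexity.

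### 1.1 Background

Contracts describe a component by assumptions on its input and guarantees on its output [Benveniste et al., 2018]. Sharf et al. [2022] introduced recursively-defined contracts for discrete-time systems, in which assumptions may refer to earlier outputs. They defined composition for networks without algebraic loops. They also gave LP-based algorithms for verifying a *vertical contract*, namely the claim that given component-level contracts together refine a contract on the network. They left the search for an optimal vertical contract as a future direction.

Several methods find contracts of a prescribed form. Kim et al. [2017] give a small-gain theorem for parametric contracts. Ghasemi et al. [2022] optimise over scaled zonotopes, and Lin and Bitar [2020] obtain a convex inner approximation of a decentralised design problem. Kanno et al. [2026] characterise when given assumptions correctly decompose a finite-horizon temporal specification. These results do not bound what is lost relative to contracts of arbitrary shape and memory. The closest result on global optimality that we know concerns linear time-invariant controllers, whose best decentralised performance is approximated by Sourlas and Manousiouthakis [1995]. Convex contracts can succeed where all linear controllers fail, see Example 3.2.

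There is reason to expect a negative answer in general. Distributed synthesis from temporal specifications is undecidable [Pnueli and Rosner, 1990], and this occurs whenever two components have incomparable information [Finkbeiner and Schewe, 2005]. Components can be forced to retain arbitrarily much of their past, so discretising the signals does not make the problem finite.

### 1.2 Contributions

We work with bounded signals that start from rest, links with positive tolerances, global assumptions that hold strictly at rest, and receptive component-level contracts. Exact links and exact equations in the global assumptions, both allowed by Sharf et al. [2022], are not covered.

Our main result, Theorem 4.1, states that an explicit finite catalogue of polytopic contracts is complete, up to $\epsilon$, among all time-invariant convex contracts. Under an extendability assumption, eventually periodic sequences from the same catalogue are complete, up to $\epsilon$, among all convex contracts. The catalogue is independent of the number of components and of their interconnection, which may contain feedback and any pattern of information. It follows that the optimal margin in each class is computable (Corollary 4.1).

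For fixed precision and bounded local data, the time-invariant problem is solvable in linear time at bounded treewidth and is NP-hard in general (Theorem 5.1). Without convexity it is undecidable, even with a fixed gap and a linear specification (Theorem 6.1).

The main proof uses exponential weighting, a classical tool of input-output theory [Desoer and Vidyasagar, 2009]. It also uses the idea that a contraction leaves room for polytopic approximation [Blanchini, 1994]. The new step is to apply one weighting to all unknown contracts at once. Each component can perform it on its own history, and the weighted histories still fit together along the links.

Section 2 reviews contracts and networks, and Section 3 states the problems. Section 4 treats convex contracts, Section 5 treats large networks, and Section 6 treats non-convex contracts.

**Notation.** We write $\mathbb N=\{0,1,\dots\}$, and $w(k_1:k_2)$ for the samples of a signal at times $k_1,\dots,k_2$. Signals vanish at negative times, and a history $w(0:k)$ is identified with its extension by zero to the past. The norm $\|\cdot\|$ is the largest absolute value over all coordinates and times involved. The *weight* of an affine function is the sum of the absolute values of its linear coefficients. Inequalities between vectors are entrywise, and $e_l$ is a standard basis vector.

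## 2 Background

This section fixes the classes of contracts and networks that we use.

### 2.1 Recursively-Defined Contracts

Component $i$ has an input $u_i$ and an output $y_i$, and we write $w_i=(u_i,y_i)$.

**Definition 2.1.** A *contract* $\mathcal C_i$ consists of sets $A_{i,k},G_{i,k}$ for $k\in\mathbb N$. Its assumption holds at time $k$ if $(w_i(0:k-1),u_i(k))\in A_{i,k}$. Its guarantee holds at time $k$ if $w_i(0:k)\in G_{i,k}$. We let $H_{i,k}$ be the set of histories satisfying the guarantee at times $0,\dots,k$, with $H_{i,-1}=\{0\}$.

An *implementation* is a causal map $u_i\mapsto y_i$ along whose trajectories the guarantee holds at time $k$ whenever the assumption holds at times $0,\dots,k$.

**Definition 2.2.** The contract $\mathcal C_i$ is

- *receptive* if, whenever $w_i(0:k-1)\in H_{i,k-1}$ and the assumption holds at times $0,\dots,k$, some $y_i(k)$ satisfies the guarantee at time $k$;
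- *convex* if every $G_{i,k}$ is convex;
- *time-invariant* if a delay of one step maps $H_{i,k-1}$ into $H_{i,k}$ for all $k\in\mathbb N$;
- *linear time-invariant* (LTI) of depth $m$ if its assumption and guarantee are finite systems of linear inequalities on the times $k-m,\dots,k$, which are the same for all $k\in\mathbb N$ and are satisfied by the zero signal.

LTI contracts are convex and time-invariant. A time-invariant contract has $0\in H_{i,k}$ for all $k$. A convex contract may have unbounded memory and need not have a finite description.

**Remark 2.1.** The graph of any causal linear system is a receptive convex guarantee. Also, suppose a convex contract has an implementation and only assumes $u_i(k)\in U_k$ for given sets $U_k$. Replace each $G_{i,k}$ by the convex hull of the implementation's trajectories under such inputs. This strengthens the guarantee and makes it receptive, since one can feed the next input to each trajectory in a convex combination and average the outputs.

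### 2.2 Networked Systems and Graph Theory

A network has a finite set $\mathcal V$ of components and an external input $d$. We collect the outputs in $y$ and all signals in $w=(d,(w_i)_{i\in\mathcal V})$. Each $w_i(k)$ has dimension at most $n$.

Every coordinate $u$ of an input $u_i$ has a source $\mathrm{src}_u(k)$, which is a fixed coordinate of $d(k)$, of $y(k)$, or of $y(k-1)$. The *link* between them has a tolerance $\delta_u\in(0,1]$:
$$|u(k)-\mathrm{src}_u(k)|\le\delta_u .\tag{1}$$

The graph $\mathcal G_{\rm nsc}$ of non-strictly causal edges contains $j\to i$ if a coordinate of $u_i(k)$ has its source in $y_j(k)$. We assume throughout that it is acyclic, so there are no algebraic loops. Delayed links may form arbitrary cycles. We let $B_i$ be the set of nodes $j\ne i$ having a path to $i$ in $\mathcal G_{\rm nsc}$.

Section 5 uses the following result on monadic second-order (MSO) logic, which allows quantification over vertices and sets of vertices.

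**Theorem 2.1** [Courcelle, 1990; Bodlaender, 1996; Flum et al., 2002]. *Fix an MSO formula with free set variables and a bound on the treewidth. Given a finite relational structure within this bound, one can find sets satisfying the formula, or report that none exist, in linear time.*

## 3 Problem Formulation

We first describe the contract on the integrated system, and then define its decompositions.

### 3.1 The Contract on the Integrated System

The contract $\mathcal C_{\rm tot}$ has a depth $m_0\ge1$. Its assumptions and its guarantee at time $k\in\mathbb N$ are, respectively,
$$a\big(d(k-m_0:k),\,y(k-m_0:k-1)\big)\le1\qquad\forall a\in\mathfrak A,\tag{2}$$
$$\gamma\big(d(k-m_0:k),\,y(k-m_0:k)\big)\le0.\tag{3}$$
Here $\mathfrak A$ is a finite set of linear functions. Any linear inequality that holds strictly at rest can be scaled to the form (2). The function $\gamma$ is a maximum of finitely many *clauses*, each a minimum of finitely many affine functions. It need not be convex, so it can express bounded-horizon temporal formulae over affine predicates.

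Signals are bounded, and units are chosen so that (2) includes $\|d(k)\|\le1$ and so that $\gamma\ge\|y(k)\|-1$. For $\varrho\in\mathbb R$, the contract $\mathcal C_{\rm tot}^{\varrho}$ is obtained by replacing (3) with $\gamma\le\varrho$.

We write (1) as $\pm(u(k)-\mathrm{src}_u(k))/\delta_u\le1$. These inequalities and those in (2) are the *rows* at time $k$. We fix an integer $\kappa\ge1$ bounding the weights of all rows and of all affine functions in $\gamma$. In particular, $\gamma$ is $\kappa$-Lipschitz.

The next assumption is needed only for time-varying contracts.

**Assumption 3.1.** For each $k\in\mathbb N$, suppose $(d,y)$ satisfies (3), and (2) with right-hand side $1/2$, at times $0,\dots,k-1$. Then some $d(k)$ satisfies (2) with right-hand side $1/2$ at time $k$.

**Example 3.1.** A possibly unstable plant $d(k)=Ad(k-1)+By(k-1)+\omega(k)$ with $\|\omega(k)\|\le\bar\omega$, where $\bar\omega>0$, is described by the rows $\pm(d(k)-Ad(k-1)-By(k-1))/\bar\omega\le1$. The components are its controllers, and the links specify what each one measures. State and input constraints belong to (3). Scale $d$ so that $\bar\omega\le1/2$ and these constraints imply $\|Ad+By\|\le1/2$. The bound $\|d(k)\|\le1$ is then redundant while the guarantee holds, and Assumption 3.1 holds with $\omega=0$.

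### 3.2 Decompositions and Vertical Contracts

The assumption of a component must follow from guarantees that precede it. We describe this order by *stages* $(s,k)$, where $s\in\mathcal V\cup\{\Omega\}$ and $B_\Omega=\mathcal V$. Stage $(i,k)$ is the moment at which component $i$ must choose $y_i(k)$. Stage $(\Omega,k)$ is the end of step $k$.

The *variables* of stage $(s,k)$ are $w(0:k-1)$, $d(k)$, the samples $w_j(k)$ for $j\in B_s$, and $u_s(k)$ if $s\in\mathcal V$. Its *rows* are all rows at times before $k$, the assumptions (2) at time $k$, and the links at time $k$ into the inputs just listed. These rows involve only variables of the stage.

Given contracts $\{\mathcal C_i\}$, an *$(s,k)$-run* is a choice of these variables which satisfies these rows, with $w_j(0:k)\in H_{j,k}$ for $j\in B_s$ and $w_j(0:k-1)\in H_{j,k-1}$ for $j\notin B_s$. The zero history is the only $(\Omega,-1)$-run.

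**Definition 3.1.** A *decomposition* of $\mathcal C_{\rm tot}^{\varrho}$ is a family $\{\mathcal C_i\}_{i\in\mathcal V}$ of receptive contracts such that, for all $k\in\mathbb N$:

- D1) for each $i\in\mathcal V$, every $(i,k)$-run satisfies the assumption of $\mathcal C_i$ at time $k$;
- D2) every $(\Omega,k)$-run satisfies $\gamma\le\varrho$ at time $k$.

It is convex, time-invariant or LTI if all its contracts are.

Conditions D1) and D2) adapt the two halves of a vertical contract in Sharf et al. [2022] to finite histories and to the links (1). Receptiveness excludes decompositions that hold vacuously, as the next lemma shows.

**Lemma 3.1.** *Let $\{\mathcal C_i\}$ be a decomposition of $\mathcal C_{\rm tot}^{\varrho}$.*

*i) Every $(i,k)$-run extends to an $(\Omega,k)$-run. So does every $(\Omega,k-1)$-run together with a value $d(k)$ satisfying (2). All added inputs can be taken equal to their sources.*

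*ii) Each $\mathcal C_i$ has an implementation. For any implementations, every closed-loop history satisfying all rows up to time $k$ satisfies $\gamma\le\varrho$ up to time $k$.*

**Proof.** For i), visit the nodes $j$ whose output is missing in a topological order of $\mathcal G_{\rm nsc}$. If $u_j(k)$ is missing, set it equal to its source. The signals defined so far restrict to a $(j,t)$-run for every $t\le k$. By D1), the assumption of $\mathcal C_j$ holds at times $0,\dots,k$, so receptiveness provides $y_j(k)$.

For ii), let $y_i(k)$ be a fixed choice of a value satisfying the guarantee if there is one, and zero otherwise. By receptiveness and induction on $k$, this is an implementation. For arbitrary implementations, use induction on time and along the topological order. As in i), each component finds its assumption satisfied, and so meets its guarantee. The closed-loop history is thus a run, and D2) applies. $\square$

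We can now state our two problems.

**Problem 3.1.** Bound the depth and the complexity of the contracts needed to decompose $\mathcal C_{\rm tot}$, up to a given precision.

**Problem 3.2.** Compute the largest margin $\mu$ for which $\mathcal C_{\rm tot}^{-\mu}$ has a decomposition, and find contracts that nearly attain it.

These problems do not reduce to linear controller design, even for convex contracts.

**Example 3.2.** Let one component read $d\in\mathbb R^2$ with tolerance $\delta<1/20$. Assume $|d_1|,|d_2|,|d_1-d_2|\le1$, and require $|y|,|y-d_1|,|y-d_2|\le0.6$. Consider the contract which assumes that zero and the two readings are within $1+2\delta$ of each other, and guarantees that $y$ is within $1/2+\delta$ of all three. It is an LTI decomposition with margin $0.1-2\delta$. A causal linear map has $y(0)=\lambda^\top u(0)$. The values $u(0)=d(0)\in\{e_1,e_2,e_1+e_2\}$ would require $\lambda_1,\lambda_2\ge0.4$ and $\lambda_1+\lambda_2\le0.6$, which is impossible.

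## 4 Decomposition into Convex Contracts

This section solves both problems for convex contracts. We define the catalogue and an LP-based test, prove that they are complete, and then derive an algorithm. We fix $\epsilon\in(0,1]$ and set
$$\Lambda=\left\lceil\frac{31\kappa^2m_0}{\epsilon}\right\rceil,\qquad h=\frac1{3\Lambda^2},\qquad m=m_0+\Lambda\left\lceil\log_2(15\Lambda^2)\right\rceil .\tag{4}$$

### 4.1 Defining the Catalogue

A collection of signal values is *in range* if its $d$- and $y$-coordinates lie in $[-2,2]$ and its $u$-coordinates lie in $[-3,3]$. A *window* of component $i$ is a vector of $m+1$ consecutive values of $w_i$. A *grid window* is a window in range whose coordinates lie in $h\mathbb Z$.

**Definition 4.1.** The *catalogue* $\mathcal L_i$ consists of the convex hulls of all sets of grid windows of component $i$. Let $\pi$ delete the last output from a window. A sequence $P_{i,k}\in\mathcal L_i$ defines the contract which, at time $k$,
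$$\text{assumes }\ (w_i(k-m:k-1),u_i(k))\in\pi P_{i,k},\qquad\text{guarantees }\ w_i(k-m:k)\in P_{i,k}.\tag{5}$$

The contract (5) is convex and receptive by construction. It is LTI if $P_{i,k}$ is a single polytope containing zero. The catalogue depends only on $\epsilon,\kappa,m_0$ and the dimensions of $u_i$ and $y_i$.

Let $P^-=(P_i^-)$ and $P=(P_i)$ be tuples in $\prod_i\mathcal L_i$, and let $k\in\mathbb N$. For a stage $(s,k)$, let $w$ denote values of its variables at times $k-m-1,\dots,k$, in range and zero at negative times. Consider the following *premises*:

- a) each row of the stage at a time $t\ge k-m+m_0$ holds;
- b) $w_j(k-m:k)\in P_j$ for $j\in B_s$, and $w_j(k-m-1:k-1)\in P_j^-$ for $j\notin B_s$.

The *conclusion* is $(w_i(k-m:k-1),u_i(k))\in\pi P_i$ if $s=i\in\mathcal V$. It is $\gamma\le\epsilon$ at time $k$ if $s=\Omega$.

**Definition 4.2.** The pair $(P^-,P)$ *passes the test $T_k$* if the premises imply the conclusion for every $s$ and $w$. It passes *robustly* if the conclusion follows even when each single row in a), and each single membership in b), holds only at some point within distance $h$ of $w$. This point may depend on the premise.

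As in Sharf et al. [2022], the test consists of $|\mathcal V|+1$ implications. Each is checked by one LP per inequality describing $\pi P_i$, or per clause of $\gamma$. For $k\ge m+1$ the test does not depend on $k$, and we call it $T$. A pair that passes $T$ passes every $T_k$, because a row evaluated at negative times reads $0\le1$.

**Lemma 4.1.** *Let $P_k=(P_{i,k})_{i\in\mathcal V}$, $k\ge-1$, be tuples with $0\in P_{i,-1}$ for all $i$. If $(P_{k-1},P_k)$ passes $T_k$ for all $k\in\mathbb N$, then the contracts (5) form a decomposition of $\mathcal C_{\rm tot}^{\epsilon}$.*

**Proof.** Take an $(s,k)$-run. We have $\|d\|\le1$ by (2), and all samples constrained by a guarantee are in range. If $s\in\mathcal V$, then $u_s(k)$ is within distance $1$ of sources bounded by $2$, so it is in range too. The run satisfies a) and b), where the case $k=0$ uses $0\in P_{j,-1}$. The conclusions are exactly D1) and D2). $\square$

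### 4.2 Completeness

We now state the main result.

**Theorem 4.1.** *Consider a network as in Section 2.2, a contract $\mathcal C_{\rm tot}$ as in Section 3.1, and $\epsilon\in(0,1]$.*

*i) If $\mathcal C_{\rm tot}$ has a convex time-invariant decomposition, then $\mathcal C_{\rm tot}^{\epsilon}$ has an LTI decomposition of depth $m$. It is given by polytopes $P_i\in\mathcal L_i$ containing zero, such that $(P,P)$ passes $T$ robustly.*

*ii) If Assumption 3.1 holds and $\mathcal C_{\rm tot}$ has a convex decomposition, then $\mathcal C_{\rm tot}^{\epsilon}$ has a decomposition of the form (5). The sequence $(P_k)$ can be taken to be eventually periodic and to satisfy the hypotheses of Lemma 4.1.*

Both parts follow from one lemma. Given a decomposition of $\mathcal C_{\rm tot}$, call a signal $\bar w$ *nominal* if $\bar w(0:k)$ is an $(\Omega,k)$-run for every $k$, and every row holds for $\bar w$ with right-hand side $1/2$. By (2) and D2), every $(\Omega,k)$-run has $\|d\|,\|y\|\le1$. Hence $\|\bar w\|\le2$.

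**Lemma 4.2.** *Suppose a convex decomposition of $\mathcal C_{\rm tot}$ has a nominal signal. Then there are $P_{i,k}\in\mathcal L_i$, $k\ge-1$, such that $0\in P_{i,-1}$ and $(P_{k-1},P_k)$ passes $T_k$ robustly for all $k\in\mathbb N$.*

Informally, each component applies its original contract to a fictitious past, which fades from the true signal to the nominal one. At each step this past moves slightly towards $\bar w$. Convexity keeps it admissible, and the same move shrinks the errors caused by truncation and rounding.

**Proof.** Set $\beta=1/\Lambda$, $r=1-\beta$ and $\theta=1-8\kappa m_0\beta$. From (4) and $r^\Lambda\le1/2$ we obtain
$$\kappa m_0\beta\le\tfrac1{31},\qquad\tfrac12\le\theta\le1,\qquad\beta^2=3h,\qquad5r^{m-m_0}\le h.\tag{6}$$
For $t\le k$, define
$$(\Phi_kw)(t)=\begin{cases}\bar w(t)+r^{k-t}\big(\theta w(t)-\bar w(t)\big),&t\ge k-m,\\ \bar w(t),&t<k-m.\end{cases}\tag{7}$$
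This map acts on each coordinate separately, so it can be applied to a window of one component or to the variables of a stage. It is affine and does not increase distances. For $w$ in range we have $\|\theta w-\bar w\|\le5$.

The sets $H_{i,k}$ of the given decomposition are convex. Hence so are the sets
$$Q_{i,k}(\eta)=\{x\text{ a window in range}:\ \|\Phi_kx-g\|\le\eta\text{ for some }g\in H_{i,k}\},$$
where $x$ is placed at times $k-m,\dots,k$. Let $P_{i,k}$ be the convex hull of the grid windows in $Q_{i,k}(\beta)$. As $1/h$ is an integer, every window in range is a convex combination of grid windows within distance $h$ of it. Therefore
$$Q_{i,k}(\beta-h)\subseteq P_{i,k}\subseteq Q_{i,k}(\beta).\tag{8}$$
Since $\Phi_{-1}0=0$, we have $0\in P_{i,-1}$.

Fix a stage $(s,k)$ and values $w$ satisfying each premise up to distance $h$. Put $z=\Phi_kw$. We construct an $(s,k)$-run of the given decomposition close to $z$.

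*Step 1: the rows hold for $z$ with slack.* Let $a\le1$ be a row of the stage at time $t$. It involves only times $t'\in\{t-m_0,\dots,t\}$. We claim that
$$a(z)\le1-2\kappa\beta.\tag{9}$$
Suppose first that $t\ge k-m+m_0$. Premise a) gives $a(w)\le1+\kappa h$. With $c=r^{k-t}$, we have
$$z(t')=(1-c)\bar w(t')+c\theta w(t')+(r^{k-t'}-c)\big(\theta w(t')-\bar w(t')\big),$$
and $|r^{k-t'}-c|\le1-r^{m_0}\le m_0\beta$. Using $\theta\ge1/2$ and $h\le\beta$,
$$a(z)\le\tfrac12(1-c)+c\theta(1+\kappa h)+5\kappa m_0\beta\le\theta+6\kappa m_0\beta\le1-2\kappa\beta .$$
If instead $t<k-m+m_0$, then $\|z(t')-\bar w(t')\|\le5r^{m-m_0}\le h$ at all times involved. Thus $a(z)\le1/2+\kappa h$, and (9) follows from (6).

*Step 2: each component has an admissible history close to $z$.* For $j\in B_s$, premise b) and (8) give $g_j\in H_{j,k}$ with $\|z_j-g_j\|\le\beta+h\le2\beta$.

For $j\notin B_s$, they give $g_j'\in H_{j,k-1}$ with $\|\Phi_{k-1}w_j-g_j'\|\le\beta+h$. By convexity,
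$$g_j:=rg_j'+\beta\,\bar w_j(0:k-1)\in H_{j,k-1}.$$
By (7), the signal $r\Phi_{k-1}w_j+\beta\bar w_j$ equals $z_j$ at all times up to $k-1$, except at time $k-m-1$. There the difference is at most $5r^{m+1}\le h$. Hence, over the times up to $k-1$,
$$\|z_j-g_j\|\le r(\beta+h)+h\le\beta-\beta^2+2h=\beta-h.\tag{10}$$

*Step 3: these histories form a run.* Let $g$ consist of the histories $g_j$, the $d$-part of $z$, and, if $s\in\mathcal V$, the value of $u_s(k)$ in $z$. All of these vanish at negative times, and $\|g-z\|\le2\beta$. By (9), $g$ satisfies every row of the stage. So $g$ is an $(s,k)$-run of the given decomposition.

*Step 4: the conclusion holds.* Let $s=i\in\mathcal V$. By Lemma 3.1, $g$ extends to an $(\Omega,k)$-run. Let $y^*$ be the output of component $i$ at time $k$ in this run, so that $\|y^*\|\le1$. Complete $(w_i(k-m:k-1),u_i(k))$ to a window $x$ by appending the output $y^*/\theta$. This window is in range, as $\theta\ge1/2$.

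The map $\Phi_k$ multiplies the sample at time $k$ by $\theta$. Thus $\Phi_kx$ agrees with the extended history of component $i$ at time $k$. At earlier times (10) applies, since $i\notin B_i$. Therefore $x\in Q_{i,k}(\beta-h)\subseteq P_{i,k}$, which is the conclusion.

Now let $s=\Omega$. By D2), $g$ satisfies $\gamma\le0$ at time $k$. For $k-m_0\le t\le k$,
$$w(t)-z(t)=(1-\theta)w(t)+(1-r^{k-t})\big(\theta w(t)-\bar w(t)\big).$$
Hence $\|w(t)-g(t)\|\le24\kappa m_0\beta+5m_0\beta+2\beta\le31\kappa m_0\beta$. As $\gamma$ is $\kappa$-Lipschitz, $w$ satisfies $\gamma\le31\kappa^2m_0\beta\le\epsilon$. $\square$

**Proof of Theorem 4.1.** For i), the zero signal is nominal, and we use the construction above with $\bar w=0$. Then $\Phi_{k+1}x$ is the delay of $\Phi_kx$ for any window $x$. Time-invariance gives $Q_{i,k}(\beta)\subseteq Q_{i,k+1}(\beta)$, and hence $P_{i,k}\subseteq P_{i,k+1}$. The catalogue is finite, so $P_k$ equals a fixed tuple $P$ for all large $k$. Each $P_i$ contains zero, and $(P,P)$ passes $T$ robustly. It therefore passes every $T_k$, and Lemma 4.1 applies to the constant sequence.

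For ii), we construct a nominal signal by induction on $k$. Its part before time $k$ satisfies (3) by D2). Assumption 3.1 supplies $d(k)$, and Lemma 3.1 completes the step with inputs equal to their sources. Now apply Lemma 4.2 and let $L=\prod_i|\mathcal L_i|$. There are $m\le k_1<k_2\le m+L$ with $P_{k_1}=P_{k_2}$. Keep the sequence up to time $k_2$, and then repeat $P_{k_1+1},\dots,P_{k_2}$ forever. Since $T_k=T$ for $k>m$, all consecutive pairs still pass, and Lemma 4.1 applies. $\blacksquare$

Every estimate above concerns a single row, clause or component. This is why the size of the network does not appear in (4).

### 4.3 Optimal Vertical Contracts

Theorem 4.1 turns decomposition into a finite search. From now on, all data are rational.

> **Algorithm 1.** Decomposition into convex contracts
>
> **Input:** A network, a contract $\mathcal C_{\rm tot}$, a precision $\epsilon$, and a mode (time-invariant or general).
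>
> **Output:** A decomposition of $\mathcal C_{\rm tot}^{\epsilon}$, or "none".
>
> 1. Compute $m$, $h$, the catalogues, and $L=\prod_i|\mathcal L_i|$.
> 2. In the time-invariant mode, search for a tuple $P$ of polytopes containing zero such that $(P,P)$ passes $T$. If one exists, return it.
> 3. In the general mode, search for $m\le k_1<k_2\le m+L$ and tuples $P_{-1},\dots,P_{k_2}$ such that $0\in P_{i,-1}$ for all $i$, $P_{k_1}=P_{k_2}$, and $(P_{k-1},P_k)$ passes $T_k$ for $0\le k\le k_2$. If they exist, return their periodic continuation.
> 4. Return "none".

Let $\mu^*$ be the supremum of all $\mu\in[0,1]$ for which $\mathcal C_{\rm tot}^{-\mu}$ has a convex decomposition, with $\mu^*=0$ if there is none. In the time-invariant mode, here and in the next corollary, only time-invariant decompositions are counted.

**Corollary 4.1.** *Take the setting of Theorem 4.1, and in the general mode suppose that Assumption 3.1 holds. Algorithm 1 terminates. It either returns a decomposition of $\mathcal C_{\rm tot}^{\epsilon}$, or correctly reports that $\mathcal C_{\rm tot}$ has no convex decomposition. Moreover, $\mu^*$ can be computed to within $\epsilon$. If $\mu^*>0$, one can compute a decomposition with margin at least $\mu^*-2\epsilon$.*

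**Proof.** The algorithm solves finitely many LPs. Its answers are correct by Lemma 4.1 and the proof of Theorem 4.1.

For the remaining claims, decrease $\epsilon$ so that $1/\epsilon$ is an integer. Run the algorithm on $\mathcal C_{\rm tot}^{-\mu}$ for $\mu=0,\epsilon,\dots,1$. This is allowed, since replacing $\gamma$ by $\gamma+\mu$ preserves all hypotheses. Let $\hat\mu$ be the largest value at which it succeeds, or zero if there is none. A success at $\mu$ returns a decomposition with margin $\mu-\epsilon$, so $\mu^*\ge\hat\mu-\epsilon$. The algorithm succeeds at every tested $\mu<\mu^*$, so $\hat\mu\ge\mu^*-\epsilon$. If $\mu^*>0$, the decomposition returned at $\hat\mu$ has the required margin. $\blacksquare$

In particular, if convex time-invariant contracts decompose $\mathcal C_{\rm tot}$ with some positive margin, then LTI contracts decompose $\mathcal C_{\rm tot}$ itself.

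**Remark 4.1.** Implementation costs can also be optimised. Suppose each link is available in finitely many grades, each with a tolerance and a price. Run Algorithm 1 for every choice of grades and keep the cheapest success. It decomposes $\mathcal C_{\rm tot}^{\epsilon}$, and costs no more than any choice admitting a convex decomposition of $\mathcal C_{\rm tot}$ in the same mode.

## 5 Large Networks

We now study the dependence on the size of the network in the time-invariant case. We fix $\epsilon,\kappa,m_0$ and $n$. We also fix a bound on the description length of each row and clause, not counting the names of its signals. There are then finitely many types of components, rows and clauses.

The *interaction graph* has a vertex for each component, each coordinate of $d$, each row (up to a shift in time) and each clause. A row or clause is adjacent to the components and coordinates of $d$ whose signals it involves. Let $M$ be the number of vertices. For a platoon with boundedly many signals per vehicle and constraints between neighbouring vehicles, the treewidth is bounded independently of the length.

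**Theorem 5.1.** *Consider the setting of Theorem 4.1 with the parameters above fixed.*

*i) For interaction graphs of bounded treewidth, an algorithm running in time $O(M)$ either returns an LTI decomposition of $\mathcal C_{\rm tot}^{\epsilon}$, or correctly reports that $\mathcal C_{\rm tot}$ has no convex time-invariant decomposition.*

*ii) For arbitrary interaction graphs, and already for $\epsilon=1/10$, $\kappa=20$, $m_0=1$ and $n=2$, it is NP-hard to distinguish instances in which $\mathcal C_{\rm tot}$ has an LTI decomposition from instances in which $\mathcal C_{\rm tot}^{\epsilon}$ has no decomposition of any kind.*

**Proof.** For i), divide the range of each variable of the test $T$ into closed intervals of length $h$, called *cells*. Call a tuple $P$ of polytopes containing zero *accepted* if the following holds for every stage and every assignment of cells to its variables: if each premise for $(P,P)$, taken separately, holds at some point of the product of the cells, then the conclusion holds on the whole product.

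If $P$ is accepted, then $(P,P)$ passes $T$, since any $w$ in range lies in a product of cells. If $(P,P)$ passes $T$ robustly, then $P$ is accepted, since a product of cells has diameter $h$. By Lemma 4.1 and Theorem 4.1, it suffices to find an accepted tuple or report that none exists.

Label each vertex of the interaction graph by its type, and each edge by its argument position in the row or clause. A tuple $P$ is a colouring of the components by a fixed finite set of colours. An assignment of cells is also a colouring by a fixed finite set, because each vertex carries at most $n(m+2)$ variables. Both can be represented by a fixed number of set variables.

Whether a premise holds somewhere on the cells is determined by the types and colours of one vertex and of boundedly many of its neighbours. The same is true of whether membership in $\pi P_i$, or the bound on one clause, holds everywhere on the cells. These conditions are therefore given by fixed first-order formulae. Which premises apply at stage $i$ depends only on $i$ and $B_i$. The set $B_i$ is defined by reachability along undelayed links, which is expressible in MSO logic. Hence acceptance is a fixed MSO property of $P$, and Theorem 2.1 applies.

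For ii), we reduce from the following NP-complete problem [Lovász, 1973]. Given triples in a finite set $X$, decide whether there are signs $\sigma_x=\pm1$ such that no triple has three equal signs.

Let $d$ be scalar, with the single assumption $|d(k)|\le1$. For each $x\in X$, introduce a component $x$ reading $d(k)$ with tolerance $1/10$, and a component $x'$ reading $y_x(k)$ with tolerance $1/2$. The guarantee is
$$\|y\|\le1,\qquad|y_{x'}-d|\le0.85\quad(x\in X),\qquad|y_{x_1}+y_{x_2}+y_{x_3}|\le1.2\quad\text{for each triple}.$$
Each linear inequality here is one clause, equal to its left side minus its right side.

Given suitable signs, take the contracts with no assumptions and with guarantees $y_x=\sigma_xu_x/1.1$ and $y_{x'}=\sigma_xu_{x'}/2$. In every run, $\|y\|\le1$ and $|y_{x'}-d|\le1.3/2.2+1/4<0.85$. Each triple sum is at most $1.3/1.1<1.2$ in absolute value. So these contracts form an LTI decomposition.

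Conversely, take implementations of a decomposition of $\mathcal C_{\rm tot}^{1/10}$. Let $y_x^\pm$ be the output of $x$ at time $0$ when $u_x(0)=d(0)=\pm1$. If $|y_x^+-y_x^-|\le1$, the second link can deliver the midpoint in both cases. The output of $x'$ would then be within $0.95$ of both $1$ and $-1$, which is impossible. So $|y_x^+-y_x^-|>1$, and we let $\sigma_x$ be the sign of $y_x^+-y_x^-$. Over any triple, these differences sum to at most $2.6$ in absolute value. Hence no triple has three equal signs. $\blacksquare$

## 6 Contracts Without Convexity

One may hope to extend these results to component-level contracts written in temporal logic. We show that disjunctions of linear inequalities already prevent this.

### 6.1 Undecidability

**Theorem 6.1.** *There is no algorithm that halts on every input, accepts all instances of type a), and rejects all instances of type b):*

*a) $\mathcal C_{\rm tot}$ has a time-invariant decomposition with no local assumptions, in which each guarantee is a fixed Boolean combination of linear inequalities on $w_i(k-1:k)$;*

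*b) $\mathcal C_{\rm tot}^{1/20}$ has no decomposition of any kind.*

*This holds for a fixed tree of four components, whose signal dimensions are part of the input. One can take $\kappa=10$, $m_0=1$, the single assumption $\|d(k)\|\le1$, and a global guarantee that is a conjunction of linear inequalities.*

The proof is given in Appendix A. It adapts the domino-game form of the Pnueli–Rosner argument [Berwanger and Kaiser, 2010]. The additional difficulty is that linear inequalities admit fractional tilings. We exclude them by requiring a signal to be detectable through noise, in the spirit of Witsenhausen [1968].

### 6.2 Discussion

On the instances of Theorem 6.1, Algorithm 1 terminates and settles the convex time-invariant problem up to $\epsilon$. What separates the decidable problem from the undecidable one is therefore the convexity of the component-level guarantees. Convexity also has a cost. With $\epsilon=1/20$, the algorithm must answer "none" on some instances of type a), or it would contradict the theorem.

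The depth in (4) is polynomial in $\kappa$, $m_0$ and $1/\epsilon$, and we do not claim that it is optimal. Our bound on the size of a catalogue, $2^{(6/h+1)^{n(m+1)}}$, is doubly exponential in $1/\epsilon$. The constant in Theorem 5.1 is larger still. The algorithms show what can be computed, but they are not practical as stated.

## 7 Conclusion

We studied how to find vertical contracts for networks that start from rest and have bounded signals, links with positive tolerances, and global assumptions that hold strictly at rest. Among receptive convex time-invariant contracts, a finite catalogue of LTI contracts is complete up to any prescribed precision, independently of the size and topology of the network. Under Assumption 3.1, the same catalogue covers time-varying convex contracts. This makes the optimal margin computable. For fixed precision and bounded local data, it also gives linear-time synthesis of time-invariant contracts at bounded treewidth. Without convexity, approximate decomposition is undecidable.

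Two questions remain open. One is whether decidability survives for exact links, or for convex contracts that are implementable but not receptive. The other is whether the catalogue can be searched adaptively at a practical cost.

## Appendix A. Proof of Theorem 6.1

A *domino system* is a finite set $\Theta$ with relations $R_1,R_2\subseteq\Theta^2$. A *tiling* is a map $\tau:\mathbb Z^2\to\Theta$ with $(\tau(x),\tau(x+e_l))\in R_l$ for all $x$ and $l=1,2$. It is *periodic* if it factors through $(\mathbb Z/\lambda\mathbb Z)^2$ for some $\lambda\ge1$. By Gurevich and Koryakov [1972], no decidable set contains all systems with a periodic tiling and excludes all systems with no tiling. It suffices to map these two classes computably to types a) and b).

*The instance.* The external input $d$ has five coordinates. All links are undelayed.

- Component $0$ reads $d$ with tolerance $1/5$. It outputs $v_1,v_2\in\mathbb R^2$ and $b=(p,o,c)\in\mathbb R^2\times\mathbb R^2\times\mathbb R$, which represents a step, an offset and a query bit.
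- Component $j\in\{1,2\}$ reads $(v_j,c)$ with tolerance $1/5$. It outputs $f_j\in\mathbb R^\Theta$ and $q_j\in\mathbb R^2$.
- Component $3$ reads $f_1$ with tolerance $2/5$. It outputs a scalar $y_3$.

The guarantee consists of $\|y\|\le1$ and the following conditions, where signals are taken at time $k$ unless indicated:
$$b\ge0,\qquad2d-\mathbf 1\le b\le2(d+\mathbf 1),\tag{11}$$
$$2v_1=p,\qquad2v_2=p+o(k)-o(k-1),\tag{12}$$
$$y_3=c,\qquad0\le f_{1,\alpha}\le c\quad(\alpha\in\Theta),\tag{13}$$
$$f_{1,\alpha}-f_{2,\alpha}\le o_1+o_2\quad(\alpha\in\Theta),\tag{14}$$
$$f_{1,\alpha}+f_{2,\alpha'}\le2-o_l+o_{3-l}\quad\big(l=1,2,\ (\alpha,\alpha')\notin R_l\big).\tag{15}$$
An equality counts as two inequalities. Each scalar inequality is one clause, equal to its smaller side minus its larger side. All weights are at most $10$.

*A periodic tiling gives type a).* Let $\tau$ have period $\lambda$. Component $0$ sets a coordinate of $b$ to $1$ if the corresponding input is positive, and to $0$ otherwise. It defines $v_1,v_2$ by (12).

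Component $j\in\{1,2\}$ recovers $(v_j,c)$ by rounding its input to the nearest multiples of $1/2$. It updates a position $x_j(k)=x_j(k-1)+2v_j(k)$ modulo $\lambda$, stored as $q_j=x_j/\lambda\in[0,1)^2$. It outputs $f_j=c\,e_{\tau(x_j)}$. Component $3$ outputs $1$ if some input coordinate exceeds $1/2$, and $0$ otherwise.

These rules give $\|y\|\le1$ and (11)–(13). Summing (12) over time shows that $x_2=x_1+o$ modulo $\lambda$. Condition (14) holds if $o=0$, since then $f_1=f_2$, and otherwise its right side is at least $1$. Condition (15) holds if $o=e_l$, since $\tau$ is a tiling, and otherwise its right side is at least $2$.

Each rule is a function of the current input and the previous output. Set it to zero where the rounded input or the previous output lies outside the finite sets used above. It then maps zero to zero and takes finitely many values, on sets described by Boolean combinations of linear inequalities. The graphs of these functions are the guarantees of a decomposition of type a).

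*A decomposition of the relaxed contract gives a tiling.* Let $\epsilon=1/20$, and fix implementations of a decomposition of $\mathcal C_{\rm tot}^{\epsilon}$. By Lemma 3.1, each inequality of the guarantee holds up to $\epsilon$ in closed loop.

Fix $K\ge1$. For $x\in\{0,\dots,K\}^2$ and $0\le k\le K$, let $p^x_l(k)=1$ if $k<x_l$, and $0$ otherwise. Let $c^*(k)=1$ if $k=K$, and $0$ otherwise. Denote by $f_j^x$ the value of $f_j(K)$ when component $j$ receives the input $(p^x/2,c^*)$.

Take $\sigma\in\{0,e_1,e_2\}$ such that $x+\sigma$ also lies in the square, and define
$$o^*(k)=\sum_{t=0}^k\big(p^{x+\sigma}(t)-p^x(t)\big)\in\{0,\sigma\}.$$
Then $o^*(K)=\sigma$. Apply the external input $d=2(p^x,o^*,c^*)-\mathbf 1$, and deliver it exactly to component $0$. By (11) and the bound on $\|y\|$, the signal $b$ is within $\epsilon$ of $(p^x,o^*,c^*)$. By (12), $v_1$ and $v_2$ are within $2\epsilon\le1/5$ of $p^x/2$ and $p^{x+\sigma}/2$.

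The outputs of component $0$ do not depend on the other links. We may therefore let these links deliver exactly $(p^x/2,c^*)$ to component $1$ and $(p^{x+\sigma}/2,c^*)$ to component $2$. At time $K$ of this experiment, the two components output $f_1^x$ and $f_2^{x+\sigma}$, and $\|o-\sigma\|\le\epsilon$.

We claim that some coordinate of $f_1^x$ exceeds $4/5-\epsilon$. Otherwise, by (13), all its coordinates lie in $[-\epsilon,4/5-\epsilon]$. Take $\sigma=0$, and compare the experiment with the one in which $c^*(K)$ is changed to $0$. With an exact link into component $3$, the two coincide before time $K$. In the second experiment, (13) places every coordinate of $f_1(K)$ in $[-\epsilon,2\epsilon]$. The two values of $f_1(K)$ are thus within $4/5$ of each other, so the link can deliver their midpoint in both. Component $3$ then gives the same output in both experiments. But (13) requires $y_3(K)\ge1-2\epsilon$ in the first and $y_3(K)\le2\epsilon$ in the second. This proves the claim.

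Choose $\tau(x)\in\Theta$ with $f^x_{1,\tau(x)}>4/5-\epsilon$. The experiment with $\sigma=0$ and (14) give $f^x_{2,\tau(x)}>4/5-4\epsilon$. If $(\tau(x),\tau(x+e_l))\notin R_l$, the experiment with $\sigma=e_l$ and (15) give
$$\tfrac85-5\epsilon<f^x_{1,\tau(x)}+f^{x+e_l}_{2,\tau(x+e_l)}\le1+3\epsilon,$$
which is false for $\epsilon=1/20$. Hence $\tau$ tiles the square. As $K$ was arbitrary, König's lemma gives a tiling of $\mathbb Z^2$. A domino system with no tiling therefore yields an instance of type b). $\blacksquare$
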